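\documentclass{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\model}{\mathbf{m}}
\newcommand{\clip}{\mathsf{clip}}

\title{One Spare Coordinate:\\ A Short Proof of the Last Iterate Privacy\\ of DP-SGD with Linear Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{steinke2025last} determined the exact worst-case privacy of the last iterate of DP-SGD
with linear losses. We prove their theorem by a single change of variables.
Adding an example to the dataset has the same effect on the last iterate as shifting the noise.
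Once the noise is padded with one unused coordinate, the likelihood ratio of this shift is
exactly that of the two scalar distributions in the theorem, whatever the dimension and
whatever the length of the gradient.

The proof needs no monotonicity lemma, no decomposition of a Gaussian vector, and no property
of differential privacy beyond its definition. It also covers nonconvex losses whose gradients
do not vary along the constant gradient of the added example.
\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork2006calibrating} requires that the output of an algorithm
have nearly the same distribution with and without any one example, called the \emph{canary}.
DP-SGD \citep{bassily2014private,abadi2016deep} achieves this by clipping gradients and adding
Gaussian noise to their sum.

\citet{steinke2025last} estimate the privacy of the final model by treating the losses as if
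they were linear. Their estimate rests on a theorem: for linear losses, detecting the canary
from the last iterate is no easier than detecting a binomial shift of one scalar Gaussian.
The existing proofs reach this scalar problem through a sequence of reductions, each of which
must be shown not to weaken the adversary. We ask whether these reductions are needed.
\begin{quote}
Can the scalar privacy guarantee be read directly from the noise of the original algorithm?
\end{quote}

\subsection{Background \& Related Work}

We know of two derivations of the theorem. \citet{choquette2024privacy} noted the result as an
application of their theory of mixture of Gaussians mechanisms, and
\citet[Appendix A]{steinke2025last} gave a direct proof. The latter resembles the reduction
that \citet{mironov2019renyi} used for the R\'enyi privacy of a single step.

The closest work on a different problem is by \citet[Theorem 3.1]{chua2025balls}. They analyze
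balls-and-bins sampling by simulating vector outputs from scalar ones, and their simulator can
be adapted to our setting. Simulations of this kind go back to the comparison of linear normal
experiments \citep{hansen1974comparison}; see also \citet[Theorem 3.5]{xiao2023answering}.
Section~\ref{sec:baselines} compares our proof with all three arguments.

Our ingredients are individually familiar. The likelihood ratio of a Gaussian shift is the
finite-dimensional Cameron--Martin formula, which underlies the exact analysis of the Gaussian
mechanism \citep{balle2018improving}. Spreading a displacement over the noise of many steps is
the idea behind privacy amplification by iteration \citep{feldman2018privacy}. Appending a
coordinate to fix the norm of a vector is a standard device, used for example in inner product
search \citep{neyshabur2015symmetric}. We have not seen them combined to prove this theorem.

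\subsection{Our Contributions}

We prove the theorem at full strength (Theorem~\ref{thm:main}) from one identity,
Equation~\ref{eq:key}. The identity says that the run with the canary is the run without it,
reweighted by the likelihood ratio of the scalar problem. We use two facts about Gaussians: the
formula for the density, and the law of a linear combination of independent scalar Gaussians.
Adding and removing the canary are handled together, as are gradients of every norm in $[0,1]$.

\textbf{Implications:}
Linearity enters the proof through a single equation. That equation holds for a class of
nonconvex problems too, so the same guarantee applies to them (Proposition~\ref{prop:flat}).

\section{Privacy Analysis by a Change of Variables}

Fix a number of steps $T\ge1$, a sampling rate $q\in[0,1]$, a learning rate $\eta>0$, a noise
multiplier $\sigma>0$, a loss $\ell:\R^d\times\mathcal{X}\to\R$, and a regularizer
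$r:\R^d\to\R$. DP-SGD starts from a model $\model_0\in\R^d$ that does not depend on the data
$x_1,\dots,x_n$. For $t=1,\dots,T$ it sets
\begin{equation}\label{eq:dpsgd}
\model_t=\model_{t-1}-\eta\Big(\sum_{i\in B_t}\clip\big(\nabla\ell(\model_{t-1},x_i)\big)
+\nabla r(\model_{t-1})+\xi_t\Big).
\end{equation}
Here $\clip(w)=w/\max\{1,\|w\|\}$ with the Euclidean norm, the batch $B_t$ contains each index
with probability $q$, and $\xi_t\sim\N(0,\sigma^2I_d)$. All random choices are independent.

Two datasets are neighbours if one is obtained by adding an example to the other. An algorithm
is $(\varepsilon,\delta)$-DP if its outputs $M,M'$ on any two neighbours, taken in either
order, satisfy $\Prob[M\in S]\le e^\varepsilon\,\Prob[M'\in S]+\delta$ for all measurable $S$.
Write $H_{e^\varepsilon}(P,Q)=\sup_S\,\{P(S)-e^\varepsilon Q(S)\}$. We call a function
\emph{linear} if it has the form $\model\mapsto\langle\alpha,\model\rangle+\beta$.

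\begin{theorem}[{\citealp[Theorem 1]{steinke2025last}}]\label{thm:main}
Suppose that $r$ and all the functions $\ell(\cdot,x)$ are linear. Define
\[
P:=\mathsf{Binomial}(T,q)+\N(0,\sigma^2T),\qquad Q:=\N(0,\sigma^2T),
\]
where the two summands of $P$ are independent. For every $\varepsilon\ge0$, releasing
$\model_T$ is $(\varepsilon,\delta)$-DP with
\[
\delta=\delta_{T,q,\sigma}(\varepsilon):=
\max\{H_{e^\varepsilon}(P,Q),\,H_{e^\varepsilon}(Q,P)\}.
\]
\end{theorem}

The complete proof is in Appendix~\ref{app:main}. The idea is as follows. Suppose the canary
has clipped gradient $v$ and is sampled $K$ times. The last iterate does not record when this
happened, so we obtain the same output by deleting the canary and adding $Kv/T$ to every noise
vector. If $\|v\|<1$, this shift is shorter than the one in the scalar problem. We make up the
missing length in a spare noise coordinate that the algorithm never reads. Expanding the square
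in the Gaussian density then shows that the outputs $M$ and $M'$, with and without the canary,
satisfy
\begin{equation}\label{eq:key}
\Prob[M\in S]=\E\big[\one\{M'\in S\}\,L(Z)\big],
\qquad\text{where } L=\frac{dP}{dQ}\ \text{ and }\ Z\sim Q .
\end{equation}
Both privacy inequalities follow because an indicator lies between $0$ and $1$.

\subsection{Baselines}\label{sec:baselines}

Every proof, including ours, starts by summing the constant gradients. The proofs differ in
what comes next.

\textbf{Successive reductions:}
\citet{steinke2025last} normalize to $\|v\|=1$ and reveal the rest of each batch to the
adversary. They then remove the other gradients by an affine bijection, discard the directions
orthogonal to $v$ using independence, and apply post-processing. The normalization is valid,
but it relies on monotonicity in $\|v\|$, which they assert without proof. It can be supplied
by rescaling and adding noise, as in \citet{mironov2019renyi}. Our proof makes none of these
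reductions and never compares two values of $\|v\|$.

\textbf{Mixtures of Gaussians:}
The tools of \citet[Section 4.1]{choquette2024privacy} are a monotonicity lemma proved through
Neyman--Pearson, a dimension reduction lemma, and a lemma that transfers bounds between adding
and removing an example. They apply to much more general mixtures than the one here. Our proof
uses none of the three.

\textbf{Simulation:}
\citet{chua2025balls} condition on the other examples' batches, build a simulator step by step,
and conclude by post-processing and joint convexity. They do not treat Theorem~\ref{thm:main},
but for linear losses their simulator can be collapsed into one step: multiply a sample of $P$
or $Q$ by $v$, add noise from $\N(0,\sigma^2T(I_d-vv^\top))$, and restore the terms that do not
involve the canary. This adaptation is about as short as our proof, so our gain over it lies in
the prerequisites. It uses Gaussian vectors with a general, possibly singular, covariance
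matrix, the fact that such a vector's law is determined by its mean and covariance, and
randomized post-processing. Our proof uses only independent scalar Gaussians and a pointwise
inequality.

\section{Beyond Linear Losses}

The argument only needs to move the canary's contributions from one step to another without
changing the last iterate. This is possible whenever the other gradients are unaffected by
motion along $v$.

\begin{proposition}[Linearity in one direction suffices]\label{prop:flat}
Fix two neighbouring datasets, and let the losses and the regularizer be differentiable.
Suppose the canary's clipped gradient is a constant vector $v$. Suppose also that $\nabla r$
and the clipped gradient of each shared example take the same value at $\model$ and at
$\model+\lambda v$, for all $\model\in\R^d$ and $\lambda\in\R$. Then, for every
$\varepsilon\ge0$, the two last iterates satisfy the
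$(\varepsilon,\delta_{T,q,\sigma}(\varepsilon))$-DP inequality in both orders.
\end{proposition}

The proof is in Appendix~\ref{app:flat}. For example, the canary's gradient may be supported on
parameters that neither the other losses nor the regularizer depend on, while the remaining
parameters are trained on an arbitrary differentiable objective. The invariance assumption
cannot simply be dropped. \citet[Section 4]{steinke2025last} give examples with a linear canary
and a regularizer whose gradient varies along $v$, and in these examples the bound fails.

\section{Conclusion}

For linear losses, a canary acts on the last iterate of DP-SGD as a shift spread evenly over
the noise. With one spare coordinate, the likelihood ratio of that shift equals $dP/dQ$
evaluated at a sample from $Q$, and the tight guarantee follows directly. Outside the setting
of Proposition~\ref{prop:flat}, our argument does not justify applying this guarantee to
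nonlinear losses.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $v$ be the canary's clipped gradient, so that $\|v\|\le1$, and let
$K\sim\mathsf{Binomial}(T,q)$ count the batches containing the canary. Run DP-SGD with and
without the canary, sharing all other random choices. Since all gradients are constant, the
respective outputs are
\[
M=a-\eta\sum_{t=1}^T\Big(\xi_t+\frac KT\,v\Big),\qquad M'=a-\eta\sum_{t=1}^T\xi_t ,
\]
where $a$ is $\model_0$ plus the updates due to the regularizer and the shared examples.
Draw one more independent $\zeta\sim\N(0,\sigma^2)$ and define two vectors in $\R^{Td+1}$:
\[
g:=(\xi_1,\dots,\xi_T,\ \zeta),\qquad u:=\big(v,\dots,v,\ \sqrt{T-T\|v\|^2}\,\big).
\]
Then $a$, $K$, $g$ are independent and, for a function $F$ that ignores the last coordinate,
\begin{equation}\label{eq:shift}
M=F(a,\,g+Ku/T),\qquad M'=F(a,\,g).
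\end{equation}

Since $\|u\|^2=T$, the scalar $Z:=\langle u,g\rangle$ has law $Q$. For the same reason, at a
point $y$ with $\langle u,y\rangle=z$, the density of $g+Ku/T$ divided by the density of $g$ is
\[
\E_K\exp\Big(\frac{\|y\|^2-\|y-Ku/T\|^2}{2\sigma^2}\Big)
=\E_K\exp\Big(\frac{z^2-(z-K)^2}{2\sigma^2T}\Big)=\frac{dP}{dQ}(z)=:L(z),
\]
as both exponents equal $(2Kz-K^2)/(2\sigma^2T)$. Equation~\ref{eq:shift} and the independence
of $a$ therefore give $\Prob[M\in S]=\E[\one\{M'\in S\}L(Z)]$ for every measurable $S$, which is
Equation~\ref{eq:key}. Writing $w_+=\max\{w,0\}$, we conclude that
\begin{align*}
\Prob[M\in S]-e^\varepsilon\,\Prob[M'\in S]
&=\E\big[\one\{M'\in S\}\,(L(Z)-e^\varepsilon)\big]
\le\E\big[(L(Z)-e^\varepsilon)_+\big]\le H_{e^\varepsilon}(P,Q),\\
\Prob[M'\in S]-e^\varepsilon\,\Prob[M\in S]
&=\E\big[\one\{M'\in S\}\,(1-e^\varepsilon L(Z))\big]
\le\E\big[(1-e^\varepsilon L(Z))_+\big]\le H_{e^\varepsilon}(Q,P).
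\end{align*}
The last step in each line is the definition of $H_{e^\varepsilon}$, applied to the sets
$\{L>e^\varepsilon\}$ and $\{L<e^{-\varepsilon}\}$ respectively.
\end{proof}

\textbf{Tightness:}
The example of \citet{steinke2025last} shows that $\delta$ cannot be lowered. Take $\model_0=0$
and $r=0$. Let the shared examples have zero loss, and let the canary have loss
$-\langle e_1,\model\rangle$. The first coordinate of $\model_T/\eta$ then has law $P$ with the
canary and law $Q$ without it. Events defined by this coordinate force
$\delta\ge\delta_{T,q,\sigma}(\varepsilon)$.

\section{Proof of Proposition~\ref{prop:flat}}\label{app:flat}

\begin{proof}
Keep $K$, $g$ and $u$ as above. Now let $a$ record $\model_0$ and the sampling decisions for the
shared examples, so that $a$, $K$, $g$ are again independent. Let $\model'_t$ be the iterates
without the canary, and put $F(a,g):=\model'_T$.

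Replace each $\xi_t$ in that run by $\xi_t+\lambda_tv$, for any real
$\lambda_1,\dots,\lambda_T$. A displacement along $v$ changes none of the gradient terms in
Equation~\ref{eq:dpsgd}. By induction, the $t$-th iterate therefore becomes
$\model'_t-\eta(\lambda_1+\dots+\lambda_t)v$.

Taking $\lambda_t=\one\{\text{the canary is sampled at step }t\}$ gives the run with the canary.
Taking $\lambda_t=K/T$ gives the run with noise $g+Ku/T$. Both choices sum to $K$, so the two
runs have the same last iterate, and Equation~\ref{eq:shift} holds. The remainder of the proof
of Theorem~\ref{thm:main} does not use linearity and applies unchanged.
\end{proof}

\end{document}
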